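# The Limits of Estimating the Kronecker Covariance Model by Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linton and Tang estimate an $n\times n$ Kronecker product covariance matrix from $O(\log n)$ quadratic forms of the data. Their relative error is of order $(n^{2-\beta}T)^{-1/2}$ up to logarithms, where $\beta$ measures cross-sectional dependence. We ask how much can be gained from any other $m$ quadratic forms chosen before the data are seen. The data are Gaussian, and the factors have a fixed common size and lie in a compact set of positive definite matrices. For $m=n^{o(1)}$ and $T\ge100m^2$ we prove a minimax lower bound, and we attain it, up to an arbitrarily small power of $n$, with $O(\log n)$ forms. The optimal exponent of $n$ is the value of a game played on a single factor. For $2\times2$ factors, each of trace 2 and squared Frobenius norm at most $2^\beta$ with $1\le\beta<2$, this exponent equals $2-\beta$ if and only if $\beta\le\log_2(\sqrt{17}-1)$. The lower bound also gives a necessary sample size for Wald tests built on such estimators.

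*Some key words:* Covariance matrix; Kronecker product; Minimax lower bound; Partial trace; Quadratic form; Wald test

## 1 Introduction

Covariance matrices of multiway data are often too large to be estimated without structure. The Kronecker product model supplies one:
$$\Sigma=\sigma^2\,\Sigma_1\otimes\cdots\otimes\Sigma_v,\tag{1.1}$$
where each $\Sigma_j$ is $d\times d$ with trace $d$, and $n=d^v$. When $d$ is fixed and $v$ grows, there are only $O(\log n)$ parameters. Hafner, Linton and Tang (2020) initiated the study of this regime.

Linton and Tang (2022) proposed the *quadratic form estimator*, which reads the factors off the partial traces of the sample covariance matrix. If $\|\Sigma\|_F^2=O(n^\beta)$, the leading term of their bound on the relative error is
$$\sqrt{\frac{\log^3n}{n^{2-\beta}T}}.\tag{1.2}$$
The estimator needs only $O(\log n)$ linear functionals of the sample covariance matrix, and these are specified in advance.

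Later work has shown that the full sample contains more information. McCormack and Hoff (2023) proved that the partial trace estimator is asymptotically inefficient for Gaussian data. They restored efficiency, in fixed dimensions, by a nonlinear rescaling of the blocks. The bounds of Franks, Oliveira, Ramachandran and Walter (2021) give the Gaussian maximum likelihood estimator (MLE) the rate $(nT)^{-1/2}$, up to logarithms, in the present regime. He and Cheng (2026) weakened their sample size condition.

These results do not say whether the loss in (1.2) comes from the choice of partial traces or from using few quadratic forms at all. Other choices exist, such as the partial sums mentioned by Linton and Tang and the shifted partial traces of Masak and Panaretos (2020). Lower bounds for compressed covariance estimation, such as those of Azizyan, Krishnamurthy and Singh (2015), concern unstructured matrices and projections of individual observations.

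In this article we consider all estimators that depend on the data through $m$ prespecified quadratic forms. The forms need not have a Kronecker structure, and the estimator may be any function of them. Our results are for Gaussian data with factors in a fixed compact set, and the lower bounds require $T\ge100m^2$.

First, we find the best exponent that can replace $2-\beta$ in (1.2). It is the value $\alpha^*$ of a game on $d\times d$ matrices. A weighted partial trace estimator comes arbitrarily close to $\alpha^*$ with $O(\log n)$ forms, and exceeding $\alpha^*$ takes polynomially many forms. Outside degenerate cases $\alpha^*$ is smaller than the exponent 1 of the MLE.

Second, we compare $\alpha^*$ with $2-\beta$. Let $d=2$. If the dependence bound is imposed on each factor, the two agree exactly when $\beta\le\log_2(\sqrt{17}-1)\approx1.643$. Above that value, weighting improves (1.2) by a power of $n$. If the bound is imposed only on the product, and the lower bound on the eigenvalues of the factors is small enough, then $2-\beta$ is optimal for any given $\beta\in(1,2)$.

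Third, we show that a Wald statistic based on $n^{o(1)}$ forms cannot have its usual normal limit throughout the model unless $T\ge n^{1-\alpha^*-o(1)}$.

Section 2 defines the class of estimators and the game. Section 3 introduces the weighted estimator. Sections 4 and 5 give the results on rates and tests, and Section 6 concludes. The proofs are in Appendix A, with auxiliary lemmas in Appendix B.

### 1.1 Notation

We write $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_{\ell_2}$ for the Frobenius, entrywise $\ell_1$ and spectral norms. All three are multiplicative over Kronecker products. Let $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and let $\preceq$ be the positive semidefinite order. The matrix $\Sigma_{-j}$ is the Kronecker product of the factors other than $\Sigma_j$. Positive constants $c,C$ may change from line to line and never depend on $v$, $m$ or $T$.

## 2 The Model and the Class of Estimators

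We observe $y_0,\dots,y_T$ with unknown mean $\mu$ and covariance matrix (1.1). With $\bar y$ the sample mean, put
$$M_T=\frac1T\sum_{t=0}^T(y_t-\bar y)(y_t-\bar y)^\top .$$

A *design* of size $m$ is a list $A_1,\dots,A_m$ of symmetric $n\times n$ matrices. It may be drawn at random, independently of the data and without knowledge of the parameters. An *$m$-form estimator* is a measurable function of this randomisation and of the numbers
$$\operatorname{tr}(A_1M_T),\dots,\operatorname{tr}(A_mM_T).$$

A *weight* is a finite list $B=(B_1,\dots,B_r)$ of symmetric $d\times d$ matrices, not all zero. For positive definite $S$, define
$$N_B(S)=\sum_k[\operatorname{tr}(B_kS)]^2,\qquad D_B(S)=\sum_k\|S^{1/2}B_kS^{1/2}\|_F^2,\qquad R_B=\frac{N_B}{D_B}.$$
Thus $R_B$ is a signal-to-noise ratio for one factor. The Cauchy–Schwarz inequality gives $0\le R_B(S)\le d$, with $R_B(S)=d$ exactly when every $B_k$ is a multiple of $S^{-1}$. For $S$ of trace $d$, the weight $I$ gives $R_I(S)=d^2/\|S\|_F^2$.

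The ratio depends only on $\sum_k\operatorname{vec}B_k(\operatorname{vec}B_k)^\top$, up to scale. Hence every ratio arises from the compact set $\mathcal B$ of weights with $r=d(d+1)/2$ and $\sum_k\|B_k\|_F^2=1$. For a probability measure $\pi$ on factors, let
$$\alpha(\pi)=\sup_{B}\int\log_dR_B(S)\,\pi(dS).\tag{2.1}$$

## 3 Estimation

Move the $j$th way of the data to the front, and divide the permuted $M_T$ into $d\times d$ blocks $M^{(j)}_{[a,b]}$, each of order $n/d$. For a symmetric matrix $H$ of order $n/d$, the weighted partial trace is the symmetric $d\times d$ matrix
$$[\hat P_j(H)]_{a,b}=\operatorname{tr}\big(HM^{(j)}_{[a,b]}\big).$$
Its mean is $\sigma^2\operatorname{tr}(H\Sigma_{-j})\Sigma_j$. This suggests
$$\hat\Sigma_j=\frac{d\,\hat P_j(H)}{\operatorname{tr}\hat P_j(H)},\qquad \hat\sigma^2=\frac{\operatorname{tr}\hat P_1(H)}{d\operatorname{tr}(H\hat\Sigma_{-1})},\qquad \hat\Sigma=\hat\sigma^2\,\hat\Sigma_1\otimes\cdots\otimes\hat\Sigma_v.\tag{3.1}$$
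The choice $H=I$ gives the estimator of Linton and Tang, whose factors we denote by $\tilde\Sigma_j$.

Now fix a finite set $\mathcal N$ of weights. For each $B\in\mathcal N$, draw
$$H_B=\sum_{k_1,\dots,k_{v-1}}\xi_{k_1,\dots,k_{v-1}}\,B_{k_1}\otimes\cdots\otimes B_{k_{v-1}}$$
with independent standard normal coefficients. Record $\hat P_j(I)$ and $\hat P_j(H_B)$ for all $j$ and all $B\in\mathcal N$. Let $\hat B$ maximise $\prod_jR_B(\tilde\Sigma_j)$ over $\mathcal N$. The *weighted estimator* is (3.1) with $H=H_{\hat B}$.

The selection is made among forms that have already been recorded, so this is an $m$-form estimator with $m=O(\log n)$. When $B$ is a single matrix the random coefficient cancels, and one simply uses $H=B^{\otimes(v-1)}$. For $d=2$, single positive definite matrices suffice (Section A.4).

## 4 The Rate of Convergence

We work under the following assumptions.

**Assumption 4.1.** The vectors $y_0,\dots,y_T$ are i.i.d. $N(\mu,\Sigma)$, with $T\ge1$.

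**Assumption 4.2.** The size $d\ge2$ is fixed, and every $\Sigma_j$ belongs to a fixed compact set $\mathcal K$ of positive definite matrices of trace $d$.

**Assumption 4.3.** $\prod_{j=1}^v\|\Sigma_j\|_F^2\le n^\beta$ for a fixed $\beta\in[1,2]$.

Assumptions 4.2 and 4.3 correspond to those with the same numbers in Linton and Tang, who write $\beta_1$ for $\beta$. Normality only strengthens the lower bounds, since they then hold in every larger model.

Let $\mathcal C$ be the set of matrices (1.1), with $\sigma^2>0$, that satisfy Assumptions 4.2 and 4.3. We suppose that it is nonempty. Let $\Pi$ be the set of probability measures $\pi$ on $\mathcal K$ with $\int\log_d\|S\|_F^2\,\pi(dS)\le\beta$, and define
$$\alpha^*=\inf_{\pi\in\Pi}\alpha(\pi).$$

**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold and fix $\epsilon>0$.*

*(i) There are $\gamma>0$ and $v_0$ such that, if $v\ge v_0$, $m\le n^\gamma$ and $T\ge100m^2$, every $m$-form estimator $\hat\Sigma$ satisfies, in every norm,*
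$$\sup_{\Sigma\in\mathcal C}\mathbb P\left(\frac{\|\hat\Sigma-\Sigma\|}{\|\Sigma\|}\ge\frac{n^{-\epsilon}}{\sqrt{n^{\alpha^*}T}}\right)\ge\frac13.$$
*The same holds for $m$-form estimators of $\Sigma^{-1}$.*

*(ii) There is a finite set $\mathcal N$ for which the weighted estimator satisfies, in each of the norms $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_{\ell_2}$,*
$$\sup_{T\ge1}\sup_{\Sigma\in\mathcal C}\mathbb P\left(\frac{\|\hat\Sigma-\Sigma\|}{\|\Sigma\|}>\frac{n^{\epsilon}}{\sqrt{n^{\alpha^*}T}}\right)\to0\qquad\text{as }v\to\infty.$$
*The same holds for $\hat\Sigma^{-1}$ as an estimator of $\Sigma^{-1}$.*

When $m=O(\log n)$, the restriction $T\ge100m^2$ follows from Linton and Tang's condition $\log^3n/T\to0$.

The difficulty in part (i) is that an estimator can learn the factors approximately and then use the linear combination of forms best suited to them. A bound for each form separately is therefore not enough. We show that, for random factors, the covariance matrix of all $m$ forms is close to one fixed matrix in the positive semidefinite order. This controls every linear combination at once.

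We next evaluate $\alpha^*$.

**Theorem 4.2.** *(i) We have $2-\beta\le\alpha^*\le1$. If $\Pi$ contains a measure that is not a point mass, then $\alpha^*<1$.*

*(ii) Suppose that $\mathcal K$ contains all orthogonal conjugates of a matrix $S_0$ with $\|S_0\|_F^2=d^\beta$ and condition number at most $1+\sqrt{(d-1)/3}$. Then $\alpha^*=2-\beta$.*

For $d=2$ we can locate the point at which partial traces cease to be optimal. For $0<\rho<1$, let $\mathcal K_\rho$ consist of the symmetric $2\times2$ matrices of trace 2 with smallest eigenvalue at least $1-\rho$. Put
$$\beta(\rho)=\log_2(2+2\rho^2),\qquad\beta_c=\log_2(\sqrt{17}-1).$$
Among symmetric matrices of trace 2, membership of $\mathcal K_\rho$ is equivalent to $\|S\|_F^2\le2^{\beta(\rho)}$. So the case $\beta=\beta(\rho)$ imposes the dependence bound on each factor.

**Theorem 4.3.** *Let $d=2$, $\mathcal K=\mathcal K_\rho$ and $1\le\beta\le\beta(\rho)$.*

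*(i) If $\beta\le\beta_c$, then $\alpha^*=2-\beta$.*

*(ii) If $\beta=\beta(\rho)>\beta_c$, then $\alpha^*>2-\beta$. Moreover, $c\sqrt{2-\beta}\le\alpha^*\le C\sqrt{2-\beta}$ for absolute constants $c,C$.*

*(iii) For each fixed $\beta\in(1,2)$, we have $\alpha^*=2-\beta$ for all $\rho$ sufficiently close to 1.*

The threshold corresponds to $\rho\approx0.749$. Beyond it, a slightly tilted weight gains more on the factors that it helps than it loses on the others. In part (iii), the factors can mix nearly singular matrices with identity matrices. Any tilt is costly on the identity matrices, and the gain disappears.

For moderate correlations, the factor $n^{-\epsilon}$ can be replaced by a multiple of $1/m$. It is enough to use correlation matrices of the kind found in Linton and Tang's simulations.

**Theorem 4.4.** *Let Assumption 4.1 hold, let $0<\rho\le\sqrt2-1$, and put $\beta=\beta(\rho)$. There is an absolute constant $c>0$ such that, for all $v,m\ge1$ and $T\ge100m^2$, every $m$-form estimator satisfies, in every norm,*
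$$\sup\ \mathbb P\left(\frac{\|\hat\Sigma-\Sigma\|}{\|\Sigma\|}\ge\frac{c}{m\sqrt{n^{2-\beta}T}}\right)\ge\frac13.$$
*The supremum is over $\sigma^2>0$ and $\Sigma_j=\begin{pmatrix}1&\rho_j\\ \rho_j&1\end{pmatrix}$ with $\rho_j=\pm\rho$. The same holds for estimators of $\Sigma^{-1}$.*

In this setting, polylogarithmically many forms can improve (1.2) by at most a power of $\log n$.

## 5 Test Statistics

Consider $H_0:\mu=\mu_0$ and the Wald statistic
$$W=(T+1)(\bar y-\mu_0)^\top\hat\Omega(\bar y-\mu_0),$$
where $\hat\Omega$ estimates $\Sigma^{-1}$. Linton and Tang obtain a standard normal limit for $(W-n)/\sqrt{2n}$. Their conditions include $n^{2\beta_2+\beta-3}\log^5n/T\to0$, where $\|\Sigma^{-1}\|_1=O(n^{\beta_2})$.

**Theorem 5.1.** *Let Assumptions 4.1–4.3 hold, and let $\epsilon$, $v$, $m$ and $T$ be as in Theorem 4.1(i). For every $m$-form estimator $\hat\Omega$, under $H_0$,*
$$\sup_{\Sigma\in\mathcal C}\mathbb P\left(\frac{|W-n|}{\sqrt n}\ge n^{-\epsilon}\sqrt{\frac{n^{1-\alpha^*}}{T}}\right)\ge\frac13.$$

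Suppose that $m=n^{o(1)}$ and $100m^2\le T\le n^{1-\alpha^*-\delta}$ for some $\delta>0$. Then the standardised statistic is not even bounded in probability along some sequence in $\mathcal C$. The exponent in Linton and Tang's condition is $(\beta-1)+2(\beta_2-1)$. When $\alpha^*=2-\beta$, no other choice of $n^{o(1)}$ forms can bring it below $\beta-1$. We make no claim about the term in $\beta_2$.

## 6 Concluding Remarks

We have determined the exponent that a small number of prespecified quadratic forms can achieve in the Gaussian Kronecker model with factors of fixed size. For $2\times2$ factors under a common dependence bound, we have also found exactly when partial traces achieve it.

Our lower bounds do not cover $T<100m^2$, and the upper bound is proved only under normality. It would be interesting to know the optimal exponent for $m=n^\gamma$ as a function of $\gamma$, and the smallest $\gamma$ at which it reaches that of the MLE.

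## A Appendix

### A.1 Proofs of Theorems 4.1(i) and 5.1

For a fixed design, define
$$J(\Sigma)=\max_{0\ne A\in\operatorname{span}(A_1,\dots,A_m)}\frac{[\operatorname{tr}(A\Sigma)]^2}{\operatorname{tr}(A\Sigma A\Sigma)},$$
which does not depend on $\sigma^2$. We may assume that the $A_k$ are linearly independent, because redundant forms can be deleted and all the bounds below improve as $m$ decreases. We first reduce the problem to bounding $J$, and then bound $J$.

#### A.1.1 Lemma A.1

**Lemma A.1.** *Let Assumption 4.1 hold, with $T\ge100m^2$, and let $\bar J\ge1$. Suppose that, under some prior on the factors, $\mathbb P(J\le\bar J)\ge3/4$ for every fixed design of size $m$. Put $s=c_0/\sqrt{2mT\bar J}$, with $c_0$ from Lemma B.1, and let $\sigma^2$ be uniform on $\{1,e^s\}$, independently of the factors. Then, for all $m$-form estimators and any norm, each of*
$$\frac{\|\hat\Sigma-\Sigma\|}{\|\Sigma\|},\qquad\frac{\|\hat\Omega-\Sigma^{-1}\|}{\|\Sigma^{-1}\|},\qquad\left|\frac Wn-1\right|\ \ (\text{under }H_0)$$
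*is at least $s/4$ with average probability greater than $1/3$.*

*Proof.* Condition on the randomisation and on factors with $J\le\bar J$, and write $\Sigma_0=\bigotimes_j\Sigma_j$. After an invertible linear recombination of the forms, the matrices $C_k=\Sigma_0^{1/2}A_k\Sigma_0^{1/2}$ are orthonormal and $J=\sum_k(\operatorname{tr}C_k)^2$. The recorded vector has the law of $\sigma^2Y/T$, with $Y$ as in Lemma B.1. By that lemma, its laws under $\sigma^2=1$ and $\sigma^2=e^s$ are within $1/10$ in total variation.

Since $s\le1$, we have $(e^s-1)/(e^s+1)\ge s/4$. Hence no matrix has relative error below $s/4$ for both $\Sigma_0$ and $e^s\Sigma_0$. The same is true of their inverses. In both cases the two error probabilities sum to at least $9/10$.

Under $H_0$ we have $W=\sigma^2V$, where $V=z^\top\Sigma_0^{1/2}\hat\Omega\Sigma_0^{1/2}z$ and $z$ is standard normal and independent of $M_T$. The two laws of $V$ are also within $1/10$, and the events $|V/n-1|<s/4$ and $|e^sV/n-1|<s/4$ are disjoint. So the same bound applies.

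Averaging gives probability at least $\frac34\cdot\frac9{20}>\frac13$. ∎

#### A.1.2 Theorem A.1

**Theorem A.1.** *Let $\Sigma_1,\dots,\Sigma_v$ be i.i.d. with law $\pi$ on $\mathcal K$. For every $\epsilon>0$ there is $\gamma>0$ such that $\mathbb P(J>n^{\alpha(\pi)+\epsilon})\to0$ as $v\to\infty$, uniformly over fixed designs of size $m\le n^\gamma$.*

*Proof.* Set $\sigma^2=1$ and $\lambda=\min_{S\in\mathcal K}\lambda_{\min}(S)$. On $\mathbb R^{d\times d}$ define the self-adjoint operators
$$g_S(X)=SXS,\qquad p_S(X)=\langle X,S\rangle S.$$
They satisfy $\lambda^2I\preceq g_S\preceq d^2I$ and $0\preceq p_S\preceq d\,g_S$.

Identify $\mathbb R^{n\times n}$ with $(\mathbb R^{d\times d})^{\otimes v}$, and let $U$ be the $n^2\times m$ matrix whose columns are the $A_k$. Put $q=(\operatorname{tr}A_k\Sigma)_k$ and $G=(\operatorname{tr}A_k\Sigma A_l\Sigma)_{k,l}$. Then
$$J=q^\top G^{-1}q,\qquad G=U^\top\Big(\bigotimes_jg_{\Sigma_j}\Big)U,\qquad qq^\top=U^\top\Big(\bigotimes_jp_{\Sigma_j}\Big)U.$$

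*Step 1: the matrix $G$.* Let $\delta=\epsilon/8$. If one factor is changed, the new matrix $G'$ satisfies $G'\preceq(d/\lambda)^2G$, so Lemma B.3 applies. Replacing $U$ by $UK$, with $K$ the nonrandom invertible matrix of that lemma, leaves $J$ unchanged and gives
$$\mathbb P\big(n^{-\delta}I\preceq G\preceq n^\delta I\big)\ge1-2me^{-c\delta^2v}.\tag{A.1}$$
Choose $\gamma\le\delta$ so small that the right side tends to one for $m\le n^\gamma$.

*Step 2: regularisation.* There is $\eta>0$ such that
$$\sup_B\int\log_d(R_B+\eta)\,d\pi\le\alpha(\pi)+\epsilon/2.\tag{A.2}$$
Indeed, the subsets of $\mathcal B$ on which the integral is at least $\alpha(\pi)+\epsilon/2$ are compact and decrease as $\eta\downarrow0$. By monotone convergence their intersection is empty, so one of them is empty.

*Step 3: one factor at a time.* Put $\bar p_S=p_S+\eta g_S$ and
$$Z_j=\operatorname{tr}\Big[U^\top\big(\bar p_{\Sigma_1}\otimes\cdots\otimes\bar p_{\Sigma_j}\otimes g_{\Sigma_{j+1}}\otimes\cdots\otimes g_{\Sigma_v}\big)U\Big].$$
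Then $Z_0=\operatorname{tr}G$ and $Z_v\ge q^\top q$.

Fix all factors except $\Sigma_j$. As a function of the self-adjoint operator $h$ in position $j$, the trace above is a nonzero positive linear functional. It therefore equals $\sum_k\langle B_k,hB_k\rangle$ for some $d\times d$ matrices $B_k$ that do not depend on $\Sigma_j$. Consequently
$$\frac{Z_j}{Z_{j-1}}=\eta+\frac{\sum_k[\operatorname{tr}(B_k\Sigma_j)]^2}{\sum_k\|\Sigma_j^{1/2}B_k\Sigma_j^{1/2}\|_F^2}.$$
Replacing the $B_k$ by their symmetric parts keeps the numerator and does not increase the denominator. If all the symmetric parts vanish, the fraction is zero. In either case $Z_j/Z_{j-1}\le\eta+R_B(\Sigma_j)$ for a weight $B$ that does not depend on $\Sigma_j$.

Integrating over $\Sigma_j$, using (A.2) and summing over $j$, we obtain
$$\mathbb E\log(Z_v/Z_0)\le(\alpha(\pi)+\epsilon/2)\log n.$$
The spectra of $g_S$ and $\bar p_S$ are bounded above and away from zero. So changing one factor changes $\log(Z_v/Z_0)$ by at most a constant. By the scalar case of Lemma B.2, $Z_v/Z_0\le n^{\alpha(\pi)+\epsilon/2+\delta}$ with probability tending to one, uniformly in the design.

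On this event and the event in (A.1),
$$J\le n^\delta Z_v\le n^{\alpha(\pi)+\epsilon/2+2\delta}\operatorname{tr}G\le m\,n^{\alpha(\pi)+\epsilon/2+3\delta}\le n^{\alpha(\pi)+\epsilon}.\qquad∎$$

#### A.1.3 Completion of the proofs

Choose $\pi\in\Pi$ with $\alpha(\pi)\le\alpha^*+\epsilon/2$, and draw the factors independently from $\pi$. The variables $\log_d\|\Sigma_j\|_F^2$ are bounded and have mean at most $\beta$. Hence Assumption 4.3 holds with probability at least $1/3$ for large $v$. This follows from the central limit theorem, or trivially if their variance is zero.

Take as prior the law of the factors conditional on Assumption 4.3. By Theorem A.1, applied with $\epsilon/2$, the hypothesis of Lemma A.1 holds for large $v$ with $\bar J=n^{\alpha^*+\epsilon}$. We may assume $\gamma\le\epsilon/2$. Then
$$\frac s4\ge\frac{c\,n^{-3\epsilon/4}}{\sqrt{n^{\alpha^*}T}}\ge\frac{n^{-\epsilon}}{\sqrt{n^{\alpha^*}T}}$$
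for large $v$. Both theorems follow from Lemma A.1. ∎

### A.2 Proof of Theorem 4.1(ii)

By scale equivariance we take $\sigma^2=1$. Put $c_1=\min_{\mathcal K}\log_dR_I$, which is positive because $\|S\|_F<\operatorname{tr}S$ on $\mathcal K$. Then $\alpha^*\ge c_1$, and we may assume $\epsilon<\alpha^*/2$. All bounds below are uniform in $\Sigma$ and $T$.

*Step 1: the set $\mathcal N$.* Append the matrix $\eta I$ to a weight in $\mathcal B$. On $\mathcal K$ this increases $N_B$ by $\eta^2d^2$ and multiplies $D_B$ by at most $1+\eta^2d^2/\lambda^2$, with $\lambda$ as in Section A.1.2. The logarithm of the new ratio is uniformly continuous on $\mathcal B\times\mathcal K$.

Taking $\eta$ small and then a finite net, we obtain a set $\mathcal N$ with two properties. Each of its weights has $N_B>0$ on $\mathcal K$. For every weight $B$ there is $B'\in\mathcal N$ with $R_{B'}\ge d^{-\epsilon}R_B$ on $\mathcal K$.

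Put $\Lambda_B=\prod_jR_B(\Sigma_j)$. The empirical distribution of the factors belongs to $\Pi$, so $\max_{B\in\mathcal N}\Lambda_B\ge n^{\alpha^*-\epsilon}$.

*Step 2: selection.* For $y\sim N(0,\Sigma)$ we have $\operatorname{var}(y^\top Ay)\le2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2$. Summing over the entries of $\hat P_j(H)$ gives, for fixed $H$,
$$\mathbb E\big\|\hat P_j(H)-\operatorname{tr}(H\Sigma_{-j})\Sigma_j\big\|_F^2\le\frac{2d^2}T\operatorname{tr}(H\Sigma_{-j}H\Sigma_{-j}).\tag{A.3}$$
With $H=I$, Markov's inequality yields $\max_j\|\tilde\Sigma_j-\Sigma_j\|_F\le Cvn^{-c_1/2}$ with probability $1-O(1/v)$. For $B\in\mathcal N$, the function $\log R_B$ is smooth near $\mathcal K$. So on this event, for large $v$,
$$\Lambda_{\hat B}\ge\tfrac12n^{\alpha^*-\epsilon}.$$
As $\mathcal N$ is finite, it remains to analyse (3.1) for each fixed $B\in\mathcal N$ with $\Lambda_B\ge\frac12n^{\alpha^*-\epsilon}$.

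*Step 3: the factors.* The variable $h_j=\operatorname{tr}(H_B\Sigma_{-j})$ is centred normal with variance $\nu_j^2=\prod_{i\ne j}N_B(\Sigma_i)$. Also
$$\mathbb E\operatorname{tr}(H_B\Sigma_{-j}H_B\Sigma_{-j})=\prod_{i\ne j}D_B(\Sigma_i)\le d\,\nu_j^2/\Lambda_B.$$
The normal density is bounded. Together with (A.3), this shows that with probability $1-O(1/v)$, for all $j$,
$$|h_j|\ge\nu_j/v^2,\qquad\|\hat P_j(H_B)-h_j\Sigma_j\|_F\le v\nu_j/\sqrt{T\Lambda_B}.$$
Put $\delta=v^3/\sqrt{T\Lambda_B}$, which is exponentially small in $v$. It follows that
$$\max_j\|\hat\Sigma_j-\Sigma_j\|_F\le C\delta,\qquad\left|\frac{\operatorname{tr}\hat P_1(H_B)}{dh_1}-1\right|\le\delta.\tag{A.4}$$

*Step 4: the scale.* Expand each $\hat\Sigma_i-\Sigma_i$ in a fixed orthonormal basis $(F_a)$ of the symmetric $d\times d$ matrices. Under (A.4), $|\operatorname{tr}(H_B\hat\Sigma_{-1})-h_1|$ is at most
$$V=\sum_{\emptyset\ne\mathcal I\subseteq\{2,\dots,v\}}(C\delta)^{|\mathcal I|}\sum_{(a_i)_{i\in\mathcal I}}\Big|\operatorname{tr}\Big(H_B\bigotimes_{i=2}^vX_i\Big)\Big|,$$
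where $X_i=F_{a_i}$ for $i\in\mathcal I$ and $X_i=\Sigma_i$ otherwise. Each trace is centred normal with variance $\prod_i\sum_k[\operatorname{tr}(B_kX_i)]^2$. Since $N_B$ is bounded away from zero on $\mathcal K$,
$$\mathbb EV\le\nu_1\big[(1+C\delta)^v-1\big]\le Cv\delta\nu_1.$$
So $V\le v^2\delta\nu_1\le v^4\delta|h_1|$ with probability $1-O(1/v)$, and then $|\hat\sigma^2-1|\le Cv^4\delta$.

In any of the three norms, expanding the Kronecker product gives
$$\frac{\|\hat\Sigma-\Sigma\|}{\|\Sigma\|}\le(1+Cv^4\delta)(1+C\delta)^v-1\le\frac{Cv^7}{\sqrt{T\Lambda_B}}.$$
For large $v$ this is at most $n^\epsilon/\sqrt{n^{\alpha^*}T}$. Inversion is smooth near $\mathcal K$, so the same calculation applies to $\hat\Sigma^{-1}$. ∎

### A.3 Proof of Theorem 4.2

For part (i), the weight $I$ gives $\alpha(\pi)\ge2-\beta$ for $\pi\in\Pi$, and $R_B\le d$ gives $\alpha(\pi)\le1$. The integral in (2.1) is a decreasing limit of continuous functions on $\mathcal B$, so its supremum is attained. If the supremum is 1, some nonzero $B_k$ is proportional to $S^{-1}$ for $\pi$-almost every $S$. As $\operatorname{tr}S=d$, the measure $\pi$ is then a point mass.

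For part (ii), let $S=OS_0O^\top$ with $O$ uniform on the orthogonal group. Let $\lambda\le1\le\Lambda$ be the extreme eigenvalues of $S_0$, and put
$$s=\|S_0\|_F^2,\qquad\zeta=\Lambda/\lambda-1,\qquad p=(d-1)(d+2)/2.$$
It suffices to prove $\mathbb E\log R_B(S)\le\log(d^2/s)$ for every weight.

An orthogonal recombination of the $B_k$ changes neither $N_B$ nor $D_B$. We may therefore write $B_1=aI+H_1$ and $B_k=H_k$ for $k\ge2$, with every $H_k$ traceless. Put $h^2=\sum_k\|H_k\|_F^2$. The claim is clear if $h=0$. Otherwise let
$$\omega^2=\lambda^2h^2/s,\qquad\xi=\operatorname{tr}(H_1S^2)/s,\qquad P=a^2+\omega^2.$$

The traceless symmetric matrices form an irreducible representation of the orthogonal group, of dimension $p$. Hence, for symmetric $X$, the variable $\operatorname{tr}(H_kOXO^\top)$ has mean zero and variance $\|H_k\|_F^2\min_t\|X-tI\|_F^2/p$.

*The numerator.* The variance $V=\|S_0-I\|_F^2/d$ of the eigenvalues is at most $(\Lambda-1)(1-\lambda)$, so $V(1+V)\le(\Lambda-\lambda)^2$. As $s=d(1+V)$,
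$$\mathbb EN_B/d^2=a^2+\frac{\omega^2V(1+V)}{\lambda^2p}\le a^2+\frac{\zeta^2\omega^2}p.$$
Jensen's inequality and $\log(1+x)\le x$ now give
$$\mathbb E\log(N_B/d^2)\le\log P-(1-\zeta^2/p)\,\omega^2/P.\tag{A.5}$$

*The denominator.* In the inner product $\operatorname{tr}(XSYS)$, the decomposition $B_1=(a+\xi)I+(H_1-\xi I)$ is orthogonal. Also $\|H_1-\xi I\|_F\ge\|H_1\|_F$. Hence
$$D_B/s\ge(a+\xi)^2+\omega^2=P+u,\qquad u=2a\xi+\xi^2.$$
For $x\in[\lambda,\Lambda]$ we have $|x^2-\lambda\Lambda|\le(\Lambda-\lambda)x$, so $\|S^2-\lambda\Lambda I\|_F\le(\Lambda-\lambda)\sqrt s$. Therefore $|\xi|\le\zeta\omega$, $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\zeta^2\omega^2/p$. By Cauchy–Schwarz,
$$u^2=\xi^2[2(a+\xi)-\xi]^2\le\xi^2(4+\zeta^2)(P+u).$$
Since $\log(1+u/P)\ge u/(P+u)=u/P-u^2/[P(P+u)]$, we obtain
$$\mathbb E\log(D_B/s)\ge\log P-(3+\zeta^2)\zeta^2\omega^2/(pP).\tag{A.6}$$

The claim follows from (A.5) and (A.6) whenever $4\zeta^2+\zeta^4\le p$. This holds for $\zeta^2\le(d-1)/3$. ∎

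### A.4 Proof of Theorem 4.3

We first show that single positive definite weights suffice. For $2\times2$ matrices,
$$D_B(S)=N_B(S)-2\det S\sum_k\det B_k.$$
If $\sum_k\det B_k\le0$, then $R_B\le1\le R_I$. Otherwise, recombine the $B_k$ orthogonally so that $B_2,\dots,B_r$ are traceless. Their determinants are then nonpositive, so $\det B_1\ge\sum_k\det B_k>0$. One of $\pm B_1$ is positive definite, and the display shows that $R_B\le R_{B_1}$.

Unit-norm positive semidefinite matrices form a compact set on which $N_B>0$. So for $d=2$ the net in Section A.2 can be taken to consist of single positive definite matrices.

For $x$ in the open unit disc, let $S_x=\begin{pmatrix}1+x_1&x_2\\x_2&1-x_1\end{pmatrix}$. Then $\mathcal K_\rho=\{S_x:|x|\le\rho\}$ and
$$\frac1{R_{S_y}(S_x)}=1-\frac{(1-|x|^2)(1-|y|^2)}{2(1+x^\top y)^2}\in[\tfrac12,1).\tag{A.7}$$
Define
$$\Phi(r,b)=\frac1{2\pi}\int_0^{2\pi}\log\left(1-\frac{(1-r^2)(1-b^2)}{2(1+rb\cos\theta)^2}\right)d\theta,\qquad\tau=\frac{1+r^2}2.$$
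If $\pi_r$ is the law of $S_x$ for $x$ uniform on the circle $|x|=r$, then
$$\alpha(\pi_r)\log2=-\inf_{0\le b<1}\Phi(r,b),\qquad\Phi(r,0)=\log\tau=-(2-\beta(r))\log2.$$

We record two facts. First, $\Phi$ is smooth on $[0,1]\times[-\frac12,\frac12]$, even in $b$, and zero at $r=1$. Expanding the integrand gives, uniformly in $r$,
$$\Phi(r,b)=\log\tau+\frac{(1-\tau)(2-\tau-2\tau^2)}{2\tau^2}\,b^2+O(b^4).\tag{A.8}$$
Second, $-\log(1-u)\le2u$ on $[0,\frac12]$, and the mean of $(1+z\cos\theta)^{-2}$ is $(1-z^2)^{-3/2}$. Hence
$$0\le-\Phi(r,b)\le\frac{(1-r^2)(1-b^2)}{(1-r^2b^2)^{3/2}}\le\sqrt{1-r^2}.\tag{A.9}$$
Note that $\beta(r)\le\beta_c$ is equivalent to $2\tau^2+\tau\le2$.

*Part (i).* Choose $r\le\rho$ with $\beta(r)=\beta$, so that $\pi_r\in\Pi$. We must show that $\Phi(r,b)\ge\log\tau$ for all $b\in[0,1)$. This is immediate if $rb=0$.

Otherwise put $z=rb$ and $k=\sqrt{(1-\tau)(1-b^2)}$, so that $0<k<1-z$. Define $\nu>\delta>0$ and $\kappa>0$ by
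$$1\pm k=z\cosh(\nu\pm\delta),\qquad1=z\cosh\kappa.$$
For $t>0$, the mean of $\log(\cosh t+\cos\theta)$ is $t-\log2$. The argument of the logarithm in $\Phi$ factors as $(1+k+z\cos\theta)(1-k+z\cos\theta)/(1+z\cos\theta)^2$. Therefore $\Phi(r,b)=2\nu-2\kappa$.

We thus need $\nu\ge t_0$, where $t_0=\kappa+\frac12\log\tau$, and we may assume $t_0>0$. From $z\cosh\nu\cosh\delta=1$ and $z\sinh\nu\sinh\delta=k$, the function
$$f(t)=\tanh^2t-z^2\sinh^2t$$
takes the value $k^2$ at both $\delta$ and $\nu$. It is strictly concave in $\sinh^2t$, so $f(t)<k^2$ for $t>\nu$. It is enough to prove $f(t_0)\ge k^2$.

Let $w=e^{-2t_0}\in(0,1)$. Then $z^2=4\tau w/(1+\tau w)^2$ and $b^2=z^2/(2\tau-1)$. Substitution gives
$$\frac{(1+\tau w)^2}{1-\tau}f(t_0)=\Big(\frac{1-w}{1+w}\Big)^2(1-\tau w^2)\ge\frac{(1-w)^3}{1+w}\ge1-4w+w^2,$$
where the last step is equivalent to $6w^2\ge2w^3$. On the other hand,
$$\frac{(1+\tau w)^2}{1-\tau}k^2=1-\Big(\frac{4\tau}{2\tau-1}-2\tau\Big)w+\tau^2w^2\le1-4w+w^2,$$
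because the coefficient in parentheses is at least 4 exactly when $2\tau^2+\tau\le2$. This proves part (i).

*Part (ii).* Here the coefficient of $b^2$ in (A.8) is negative and bounded away from zero on some interval $[r_0,\rho]$ with $r_0<\rho$. On $[0,r_0]$ we have $\Phi(r,0)\le\Phi(r_0,0)<\Phi(\rho,0)$. So for a sufficiently small $b>0$,
$$\max_{0\le r\le\rho}\Phi(r,b)<\Phi(\rho,0).$$
Averaging over the weights $S_y$ with $|y|=b$ shows that $\alpha(\pi)\log2\ge-\max_{r\le\rho}\Phi(r,b)$ for every $\pi$ on $\mathcal K_\rho$. Hence $\alpha^*>2-\beta$.

For the order of magnitude, note that $2-\beta(\rho)$ and $1-\rho^2$ agree up to absolute constants. The upper bound then follows from (A.9) with the measure $\pi_\rho$.

For the lower bound, give the disc its hyperbolic (Klein) metric. The right side of (A.7) is $1-1/[2\cosh^2\operatorname{dist}(x,-y)]$. The set $|x|\le\rho$ is a hyperbolic disc of radius $\ell$, where $\cosh\ell=(1-\rho^2)^{-1/2}$. Draw $y$ uniformly, with respect to hyperbolic area, from the concentric disc of radius $\ell+1$. For every $|x|\le\rho$,
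$$\mathbb P(\operatorname{dist}(x,-y)\le1)=\frac{\cosh1-1}{\cosh(\ell+1)-1}\ge c\sqrt{1-\rho^2}.$$
The quantity $\log R_{S_y}(S_x)$ is always positive, and it exceeds an absolute positive constant on this event. Averaging over $y$ gives $\alpha^*\ge c\sqrt{1-\rho^2}$.

*Part (iii).* Take $\pi=p\pi_0+(1-p)\pi_\rho$, where $p+(1-p)\beta(\rho)=\beta$. Then $\pi\in\Pi$, and $p\to2-\beta>0$ as $\rho\to1$. We have
$$\Phi(0,b)-\Phi(0,0)=\log(1+b^2)\ge b^2/2.$$
We also have $\Phi(\rho,0)-\Phi(\rho,b)\le o(1)\,b^2$ as $\rho\to1$, uniformly in $b$. For $b\ge\frac12$ this follows from (A.9). For $b\le\frac12$ it holds because $\Phi$ is even in $b$ and $\partial_b^2\Phi(\rho,b)\to0$ uniformly.

So for $\rho$ close to 1, the function $p\Phi(0,b)+(1-p)\Phi(\rho,b)$ is minimised at $b=0$. Hence $\alpha(\pi)=2-\beta$. ∎

### A.5 Proof of Theorem 4.4

Let $\rho_j=\rho u_j$ with independent uniform signs $u_j$. We show that every fixed design satisfies
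$$\mathbb EJ\le m\,n^{2-\beta}.\tag{A.10}$$
The theorem then follows from Markov's inequality and Lemma A.1 with $\bar J=4mn^{2-\beta}$.

Take $\sigma^2=1$. All the matrices $\Sigma$ share orthonormal eigenvectors $e_x$, $x\in\{\pm1\}^v$, with eigenvalues $\prod_j(1+\rho u_jx_j)$. For $t\in\mathbb R^v$ and a function $f$ on $\{\pm1\}^v$, write
$$P_tf=\sum_xf(x)\prod_j\frac{1+t_jx_j}2.$$
Put $a(x)=(e_x^\top A_ke_x)_{k\le m}$ and $\rho'=2\rho/(1+\rho^2)$. For $A=\sum_k\theta_kA_k$ and $f=\theta^\top a$,
$$\operatorname{tr}(A\Sigma)=nP_{\rho u}f,\qquad\operatorname{tr}(A\Sigma A\Sigma)\ge n^\beta P_{\rho'u}(f^2).\tag{A.11}$$
The inequality comes from dropping the off-diagonal entries of $A$ in the eigenbasis.

Let $\ell=2\rho'-\rho$. Then $\rho'<\ell\le1$, since $(1+\rho^2)(1-\ell)=(1-\rho)(1-2\rho-\rho^2)\ge0$. Put $r=\sqrt{\rho'/\ell}$ and $\kappa=\sqrt{\rho'\ell}$, both less than one. Introduce uniform signs $w_j$ such that the pairs $(u_j,w_j)$ are independent and $\mathbb Eu_jw_j=r$. With $t_j=2\kappa w_j-\ell u_j$,
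$$\mathbb E[t_j\mid u]=\rho u_j,\quad\mathbb E[\kappa w_j\mid u]=\rho'u_j,\quad\mathbb E[t_j\mid w]=\kappa w_j,\quad\mathbb E[t_j^2\mid w]=\ell^2\le1.$$

The last two identities imply
$$\mathbb E[(P_tf)^2\mid w]\le P_{\kappa w}(f^2)\quad\text{for every }f.\tag{A.12}$$
For $v=1$ and $f=f_0+f_1x$, the difference between the two sides is $(1-\ell^2)f_1^2$. The general case is the tensor product of these inequalities between positive semidefinite forms.

Let $Q_w=P_{\kappa w}(aa^\top)$ and $Z=(P_ta)^\top Q_w^+(P_ta)$, where $Q_w^+$ is the Moore–Penrose inverse. By (A.12), $\mathbb E[Z\mid w]\le\operatorname{rank}Q_w\le m$. As $P_{\kappa w}$ has full support, $P_ta$ lies in the range of $Q_w$. Hence $|P_tf|\le[Z\,P_{\kappa w}(f^2)]^{1/2}$ for $f=\theta^\top a$.

Take expectations given $u$ and apply Cauchy–Schwarz. Since $P_t$ is affine in each $t_j$, we obtain
$$(P_{\rho u}f)^2\le\mathbb E[Z\mid u]\,P_{\rho'u}(f^2).$$
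By (A.11), $J\le n^{2-\beta}\,\mathbb E[Z\mid u]$, which proves (A.10). ∎

## B Auxiliary Lemmas

The first lemma uses localised Gaussian integration by parts. This is a standard way to bound total variation distances; see, for example, Nourdin and Poly (2013).

**Lemma B.1.** *Let $X$ be an $n\times T$ matrix of independent standard normal variables, and let $C_1,\dots,C_m$ be orthonormal symmetric matrices. Put $Y_k=\langle X,C_kX\rangle$ and $J=\sum_k(\operatorname{tr}C_k)^2$. There is an absolute constant $c_0\in(0,1)$ such that, if $T\ge100m^2$ and $0\le s\le c_0/\sqrt{mT(1+J)}$, the laws of $Y$ and $e^sY$ are within $1/10$ in total variation.*

*Proof.* For any matrix $P$, the variable $T^{-1}\langle X,PX\rangle$ has mean $\operatorname{tr}P$ and variance at most $2\|P\|_F^2/T$. Writing $q=(\operatorname{tr}C_k)_k$ and $\Gamma_{kl}=T^{-1}\langle C_kX,C_lX\rangle$, we get
$$\mathbb E\|Y-Tq\|_2^2\le2mT,\qquad\mathbb E\|Y/T\|_2^2\le1+J,\qquad\mathbb E\|\Gamma-I\|_F^2\le\frac{2m^2}T\le\frac1{50}.$$

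Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to 1 on $[0,\frac14]$ and to 0 on $[\frac12,\infty)$. Let $\chi=\chi_0(\|\Gamma-I\|_F^2)$. Then $\mathbb E(1-\chi)\le0.08$. On the support of $\chi$ we have $\|\Gamma^{-1}\|_{\ell_2}\le4$. Hence the map $\Gamma\mapsto\chi\Gamma^{-1}$, extended by zero, is smooth, and it is Lipschitz from the Frobenius norm to the spectral norm with an absolute constant.

Let $\partial_k$ denote differentiation along the vector field $X\mapsto C_kX$. Then $\partial_kY_l=2T\Gamma_{kl}$, and Gaussian integration by parts reads $\mathbb E\,\partial_kF=\mathbb E[F\,(Y_k-Tq_k)]$. Put $w=\chi\Gamma^{-1}Y/(2T)$. For smooth compactly supported $\psi$ we have $\sum_kw_k\partial_k[\psi(Y)]=\chi\,Y^\top\nabla\psi(Y)$, so
$$\mathbb E[\chi\,Y^\top\nabla\psi(Y)]=\mathbb E[\psi(Y)\,\Xi],\qquad\Xi=w^\top(Y-Tq)-\sum_k\partial_kw_k.\tag{B.1}$$
By the product rule and the Lipschitz property,
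$$|\Xi|\le2\|Y/T\|_2\|Y-Tq\|_2+m+C\|Y/T\|_2\sum_k\|\partial_k\Gamma\|_F.$$

Now $\partial_k\Gamma_{lr}=T^{-1}\langle X,(C_kC_lC_r+C_lC_rC_k)X\rangle$. Bessel's inequality gives $\sum_r[\operatorname{tr}(C_kC_lC_r)]^2\le\|C_kC_l\|_F^2\le1$. Thus $\mathbb E\|\partial_k\Gamma\|_F^2\le4m+8m^2/T\le5m$. As $m\le\sqrt T$, we conclude that
$$\mathbb E|\Xi|\le C\sqrt{mT(1+J)}.$$

Let $\phi$ be smooth and compactly supported with $|\phi|\le1$. Applying (B.1) to $\psi=\phi(e^u\,\cdot)$ gives $\big|\frac d{du}\mathbb E[\chi\phi(e^uY)]\big|\le\mathbb E|\Xi|$. Therefore
$$|\mathbb E\phi(e^sY)-\mathbb E\phi(Y)|\le0.16+s\,\mathbb E|\Xi|.$$
The total variation distance is half the supremum of the left side over such $\phi$. It is at most $1/10$ if $c_0$ is small enough. ∎

**Lemma B.2** (matrix bounded differences; Tropp, 2012, Corollary 7.5). *Let $F$ be a symmetric $m\times m$ matrix that is a function of $v$ independent random variables. Suppose that changing one variable changes $F$ by at most $L$ in spectral norm. Then, for $t\ge0$,*
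$$\mathbb P(\|F-\mathbb EF\|_{\ell_2}\ge t)\le2m\exp\big(-t^2/(8vL^2)\big).$$

The last lemma centres a random matrix at its Riemannian mean (Karcher, 1977). Such centring is familiar from concentration of maps into Hadamard manifolds; see Funano (2009). Combined with Lemma B.2, it gives deviations that depend on $m$ only through $\log m$.

**Lemma B.3.** *Let $G$ be a function of $v$ independent random variables, with values in a compact set of positive definite $m\times m$ matrices. Suppose that $G'\preceq e^LG$ whenever $G$ and $G'$ are values at arguments differing in one variable. Then there is a nonrandom invertible matrix $K$ such that, for all $t\ge0$,*
$$\mathbb P\big(e^{-t}I\preceq K^\top GK\preceq e^tI\big)\ge1-2m\exp\big(-t^2/(8vL^2)\big).$$

*Proof.* The continuous function $K\mapsto\mathbb E\|\log(K^\top GK)\|_F^2$ tends to infinity as $\|K\|_{\ell_2}+\|K^{-1}\|_{\ell_2}\to\infty$. It therefore has a minimiser $K$ among invertible matrices. Put $F=\log(K^\top GK)$. For symmetric $H$, the derivative of this function along $Ke^{uH}$ at $u=0$ is $4\operatorname{tr}(H\,\mathbb EF)$. Hence $\mathbb EF=0$.

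The matrix logarithm is operator monotone. So changing one variable gives a matrix $F'$ with $-LI\preceq F'-F\preceq LI$. Lemma B.2 completes the proof. ∎
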